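# LINEARIZED PROXIMAL POINT ALGORITHMS FOR NONSMOOTH MULTIOBJECTIVE OPTIMIZATION: WHEN CONVERGENCE FORCES SCALARIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Linearizing the multiobjective proximal point subproblem gives a method that takes one Clarke subgradient of each of $m$ objectives on $\mathbb R^n$ and steps along a convex combination of them. We ask which rules for choosing the combination lead to Pareto-Clarke critical points. Let $n\ge m+4$, and let the direction depend continuously on the current subgradients and objective values, and smoothly on the values. We prove that bounded runs with diminishing steps have critical cluster points on all locally Lipschitz semialgebraic problems if and only if the method is a subgradient method for one fixed scalarization. If the weights depend on the subgradients, the method already fails on a strongly convex piecewise quadratic problem: for a suitable subgradient oracle, an open set of initial points and all small steps, the closed convex hull of the iterates misses the Pareto set. This applies to multiple-gradient descent for $n\ge4$ and, for nonincreasing steps, to rules with fading memory. Finally, on semialgebraic problems with bounded level sets, a rule that remembers record values reaches critical points with small diminishing steps while no objective rises by more than a prescribed tolerance.

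**KEYWORDS:** Multiobjective optimization; Proximal point algorithm; Subgradient method; Scalarization; Pareto-Clarke critical point.

**AMS Subject Classification:** 90C29, 49J52, 65K05.

## 1. Introduction

Problems in engineering, economics and machine learning often have several competing criteria. They can be merged in advance into one scalar function, but the right way to merge them is seldom known. Much work has therefore gone into methods that avoid scalarization and find their own weights at each iteration.

We use the following setting. Let $m\ge2$, $\mathbf 1=(1,\dots,1)$ and $\Delta=\{\lambda\in\mathbb R^m_+:\langle\lambda,\mathbf 1\rangle=1\}$. We write $y\preceq y'$ when $y'-y\in\mathbb R^m_+$. For a locally Lipschitz map $F=(f_1,\dots,f_m)$, consider

$$\min_{x\in\mathbb R^n}F(x).\tag{1.1}$$

In 2005, Bonnel, Iusem and Svaiter [8] introduced a proximal point method for convex vector problems. It takes $x^{k+1}$ to be a weak Pareto solution of

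$$\min\Big\{F(x)+\tfrac1{2s_k}\|x-x^k\|^2e^k\ :\ F(x)\preceq F(x^k)\Big\},\tag{1.2}$$

where $s_k>0$ and $e^k$ has positive entries. In 2018, Bento et al. [5] treated locally Lipschitz objectives without scalarization. In 2020, Amir and Petrot [1] showed that cluster points remain Pareto-Clarke critical when (1.2) is solved approximately. They also pointed out that the method is conceptual until one specifies how its subproblems are solved.

The cheapest option is to replace $F(x)-F(x^k)$ by $J_k(x-x^k)$, where the $i$th row of $J_k$ is one subgradient of $f_i$ at $x^k$. The optimality conditions then give

$$x^{k+1}=x^k-t_kJ_k^T\lambda^k,\qquad t_k>0,\quad\lambda^k\in\Delta.\tag{1.3}$$

Many methods have this form. In 2000, Fliege and Svaiter [13] used the shortest convex combination of the gradients, a rule also known as multiple-gradient descent [11]. In 2013, Bello Cruz [3] proved convergence of its subgradient version for convex objectives, assuming that some point dominates all the iterates. Since 2018, this rule and several alternatives have been used to train neural networks, whose losses are usually nonsmooth [19, 20, 21, 24]. In 2026, Hu, Ho and Yu [15] gave a unified convergence theory for such rules with smooth objectives.

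For nonsmooth objectives, descent is usually secured by using whole subdifferentials [2] or several subgradients per step [14]. With a single semialgebraic objective, however, one subgradient per step is enough, as Davis et al. [10] showed in 2020. The closest negative results that we know concern particular rules. Zhou et al. [25] showed that sampling noise can defeat three multiobjective rules, and Karimireddy et al. [18] showed that sign descent can fail on one nonsmooth convex function.

In this paper we study the rules in (1.3) as a class, with exact subgradients.

- Theorem 4.4 shows that a rule fails on a strongly convex problem as soon as, at the same objective values, it settles to different weights at two noncritical subgradient matrices with a common three-dimensional kernel. For a memoryless rule, settling just means continuity.
- Theorem 4.9 characterizes the convergent memoryless rules, for $n\ge m+4$ and directions that are continuous, and smooth in the values. They are exactly the rules with weights proportional to $\nabla U(F(x^k))$ for one fixed nondecreasing function $U$. Sufficiency is an application of known theory [4, 7, 10]. The new part is necessity.
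- Theorem 4.11 shows that, on semialgebraic problems with bounded level sets, the descent constraint in (1.2) can still be kept up to a tolerance by remembering past values.

## 2. Preliminaries

We write $\partial f$ for the Clarke subdifferential and $f^\circ$ for the Clarke directional derivative [9]. A point $x$ is *Pareto-Clarke critical*, or simply *critical*, if $\max_if_i^\circ(x;d)\ge0$ for every $d$. By separation, this is equivalent to

$$0\in\sum_{i=1}^m\mu_i\,\partial f_i(x)\quad\text{for some }\mu\in\Delta.\tag{2.1}$$

For strongly convex objectives, the critical points are exactly the Pareto solutions.

Let $\mathcal J$ be the open set of $m\times n$ matrices $J$ with $J^T\mu\ne0$ for all $\mu\in\Delta$. We call these matrices *noncritical*. Equivalently, $J\in\mathcal J$ if and only if $Je\succeq\mathbf 1$ for some $e\in\mathbb R^n$.

Let $\mathcal Q$ be the class of maps $F:\mathbb R^n\to\mathbb R^m$ whose components are strongly convex and piecewise quadratic, with finitely many polyhedral pieces. These maps are locally Lipschitz and semialgebraic. We put $s_+=\max\{s,0\}$, and *smooth* means $C^\infty$.

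**Proposition 2.1** ([6]; [10], Section 5). *Let $f_1,\dots,f_m$ be locally Lipschitz and semialgebraic.*

(i) *There is a finite partition of $\mathbb R^n$ into $C^n$ manifolds $M$ such that each $f_i|_M$ is $C^n$ and, for $x\in M$, the orthogonal projection of $\partial f_i(x)$ onto $T_xM$ is $\{\nabla(f_i|_M)(x)\}$. The partition can be chosen compatible with any finite family of semialgebraic sets.*

(ii) *For every absolutely continuous curve $x(\cdot)$ and almost every $s$, we have $(f_i\circ x)'(s)=\langle g,x'(s)\rangle$ for all $g\in\partial f_i(x(s))$.*

In the next two statements, $G:\mathbb R^n\rightrightarrows\mathbb R^n$ is locally bounded, with closed graph and nonempty convex values, and $V:\mathbb R^n\to\mathbb R$ is locally Lipschitz. A *trajectory* is an absolutely continuous solution of $x'\in-G(x)$. Positive steps $t_k$ are called *diminishing* if $\sum t_k=\infty$ and $\sum t_k^2<\infty$.

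**Proposition 2.2** ([10], Theorem 3.2; see also [4]). *Suppose that $V$ is nonincreasing along every trajectory, and nonconstant along every trajectory with $0\notin G(x(0))$. Suppose also that $V(\{x:0\in G(x)\})$ has empty interior. If a bounded sequence satisfies $x^{k+1}\in x^k-t_kG(x^k)$ with diminishing steps, then $0\in G(\bar x)$ at each of its cluster points $\bar x$.*

The lower bound on $V$ required in [10] is obtained by passing to $e^V$. The next lemma is a stability argument of the kind used by Josz and Lai [17].

**Lemma 2.3.** *Suppose that $(V\circ x)'=-\|x'\|^2$ almost everywhere along every trajectory, and that $0\notin G(x)$ on a compact set $K$. For every $\eta>0$ there is $\bar t>0$ such that $V(x^l)\le V(x^k)+\eta$ whenever $x^k,\dots,x^l\in K$ satisfy $x^{j+1}\in x^j-t_jG(x^j)$ with $0<t_j\le\bar t$.*

*Proof.* Let $c>0$ be a lower bound for the norms of the elements of $G(x)$, $x\in K$. As $\bar t\to0$, Euler polygons with vertices in $K$ and duration at most $2$ have subsequences converging uniformly to trajectories in $K$ (see [12]). Along these trajectories, $V$ decreases at rate at least $c^2$. Hence, for small $\bar t$, every such polygon of duration $T\le2$ changes $V$ by at most $-c^2T+\min\{\eta,c^2\}$.

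Cut the sequence into pieces of duration in $[1,2]$ and a last piece of duration less than $1$. Only the last piece can increase $V$, and by at most $\eta$. □

## 3. Oscillation and integrability conditions

This section isolates the two mechanisms that prevent convergence. The first is a relay oscillator, a classical object of control theory [22]. We need a version in which the control is arbitrary on the switching line. For $w\in\mathbb R^2$, put

$$\sigma(w)=w_1-2w_2,\qquad\rho(w)=3w_2-w_1,\qquad W(w)=|\sigma(w)|+|\rho(w)|.$$

**Proposition 3.1.** *Let $\theta\in L^\infty(0,1)$, and let $w:[0,1]\to\mathbb R^2$ solve*

$$w_1'=3(\theta-w_1),\qquad w_2'=\theta-w_2.\tag{3.1}$$

*Assume that $\theta=\operatorname{sign}\sigma(w)$ almost everywhere on $\{\sigma(w)\ne0\}$, and that $W(w(0))\ge1/32$. Then*

$$W(w(1))\ge\frac1{16}\qquad\text{and}\qquad\int_0^1|w_1-w_2|>0.$$

*Proof.* From (3.1), we get $\sigma'=\theta-7\sigma-4\rho$ and $\rho'=6\sigma+3\rho$. Almost everywhere on $\{\sigma\ne0\}$,

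$$W'\ge(1-7|\sigma|-4|\rho|)+(3|\rho|-6|\sigma|)\ge1-13W.$$

Almost everywhere on $\{\sigma=0\}$, we have $|\sigma|'=0$, and so $W'=3W$. Thus $W'\ge3W$ almost everywhere on $\{W\le1/16\}$. It follows that $W(w(s))\ge\min\{1/16,e^{3s}/32\}$, which gives the first assertion.

Suppose that $w_1\equiv w_2$. Then (3.1) gives $\theta=w_1$ almost everywhere. Also $w_1\ne0$, since $W>0$. But now $\sigma=-w_1$, so $\theta=-\operatorname{sign}w_1$ almost everywhere, a contradiction. □

The second mechanism is known in demand theory as a Ville cycle; see Hurwicz and Richter [16]. We include a proof of the global form that we need.

**Proposition 3.2.** *For a smooth map $\lambda:\mathbb R^m\to\Delta$, one of the following holds.*

(a) *There is a smooth $U:\mathbb R^m\to\mathbb R$ with $\langle\nabla U,\mathbf 1\rangle>0$ and $\nabla U=\langle\nabla U,\mathbf 1\rangle\lambda$.*

(b) *There is a smooth $2\pi$-periodic curve $y$ with $\langle\lambda(y(s)),y'(s)\rangle<0$ for all $s$.*

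*Proof.* Write $y=v+h\mathbf 1$ with $v\perp\mathbf 1$. Call a piecewise smooth curve *horizontal* if $\langle\lambda(y),y'\rangle=0$, that is, if

$$h'=-\langle\lambda(v+h\mathbf 1),v'\rangle.\tag{3.2}$$

The right side is bounded by $\|v'\|$. Hence every piecewise smooth path $v$ has, on its whole interval, a unique horizontal lift with a given initial height.

Suppose first that some closed path has a lift that is not closed. After reparametrizing and possibly reversing the path, we may assume that $v$ is smooth and $2\pi$-periodic and that $h(2\pi)>h(0)$. Subtract a constant $a\ge0$ from the right side of (3.2), keeping $h(0)$ fixed. For large $a$ we have $h(2\pi)<h(0)$, so some $a>0$ gives $h(2\pi)=h(0)$. The resulting periodic curve satisfies $\langle\lambda(y),y'\rangle=-a$, and (b) holds.

Suppose now that all lifts of closed paths are closed. Given $y=v+h\mathbf 1$, lift the segment from $v$ to $0$, starting at $y$, and denote the endpoint by $U(y)\mathbf 1$. The function $U$ is smooth. Its derivative $\partial U/\partial h=\langle\nabla U,\mathbf 1\rangle$ is positive, because it is the terminal value of a scalar linear variational equation with initial value $1$.

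If a horizontal curve joins $y$ to $\tilde y$, then a lift of a closed path joins $U(y)\mathbf 1$ to $U(\tilde y)\mathbf 1$. Therefore $U$ is constant on horizontal curves. Every vector orthogonal to $\lambda(y)$ is tangent to such a curve, so $\nabla U(y)$ is a multiple of $\lambda(y)$. This gives (a). □

## 4. Linearized Proximal Point Algorithm

### 4.1. Algorithm

A *weighting rule* $\Lambda$ assigns an element of $\Delta$ to every finite history $((J_0,y^0),\dots,(J_k,y^k))$ of elements of $\mathcal J\times\mathbb R^m$.

**Algorithm 4.1.**

INITIALIZATION: Take $x^0\in\mathbb R^n$.

STOPPING CRITERION: Obtain $y^k=F(x^k)$ and a matrix $J_k$ with rows $g_i^k\in\partial f_i(x^k)$. If $J_k\notin\mathcal J$, stop; in this case $x^k$ is critical.

ITERATIVE STEP: Let $\lambda^k$ be the value of $\Lambda$ on the history so far. With a step $t_k>0$, set $x^{k+1}=x^k-t_kJ_k^T\lambda^k$.

A sequence generated in this way is called a *run*.

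**Definition 4.2.**

(i) The rule is *consistent* on a class of problems if, for every $F$ in the class, every bounded infinite run with diminishing steps has at least one critical cluster point.

(ii) The rule is *memoryless* if $\lambda^k=\Lambda(J_k,y^k)$. Its *direction* is then $A(J,y)=J^T\Lambda(J,y)$.

(iii) The rule *settles to $\lambda$ at* $(J,y)\in\mathcal J\times\mathbb R^m$ if, for every $\eta>0$, there are a neighborhood $\mathcal N$ of $(J,y)$ and integers $p(R)\ge1$, with $p(R)/R\to0$ as $R\to\infty$, having the following property. Whenever all terms of a history have norm at most $R$ and the history ends with $p(R)$ terms in $\mathcal N$, its weights are within $\eta$ of $\lambda$.

**Remark 4.3.** A memoryless rule settles at a point exactly when it is continuous there, and then one can take $p=1$. Its limits are unchanged if its weights are averaged over a fixed window or exponentially with a fixed factor; in these cases $p=O(1)$. They are also unchanged if the weights are computed from an exponential average of the matrices $J_k$, in which case $p=O(\log R)$.

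### 4.2. Existence of runs that avoid all critical points

**Theorem 4.4.** *Let $\bar y\in\mathbb R^m$ and $J^+,J^-\in\mathcal J$, with $\dim(\ker J^+\cap\ker J^-)\ge3$. Assume that $\Lambda$ settles to $\lambda^\pm$ at $(J^\pm,\bar y)$, and that $\lambda^+\ne\lambda^-$. Then there exist*

- *a map $F\in\mathcal Q$ and selections $g_i(x)\in\partial f_i(x)$,*
- *a compact convex set $K$ containing no critical point of $F$,*
- *a nonempty open set $X_0$ and a number $\bar t>0$,*

*such that every run with $x^0\in X_0$, $g_i^k=g_i(x^k)$ and nonincreasing steps in $(0,\bar t\,]$ is infinite and stays in $K$. If $\Lambda$ is memoryless, the steps need not be monotone.*

The idea is to pin the iterates near a three-dimensional subspace by a steep penalty common to all objectives. The penalty is active so rarely that the rule almost always sees $J^+$ or $J^-$, although these matrices carry no information about the objectives on that subspace. The rule then acts as the relay of Proposition 3.1.

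*Proof.* **Step 1: the objectives.** Choose orthonormal coordinates $x=(w_1,w_2,\zeta,z)$, with $z\in\mathbb R^{n-3}$, whose first three axes lie in $\ker J^+\cap\ker J^-$. The rows $b_i^\pm$ of $J^\pm$ are then vectors of the $z$-space.

Distinct points of $\Delta$ are linearly independent, so there is $a\in\mathbb R^m$ with $\langle a,\lambda^\pm\rangle=\pm1$. Put $\Theta=\max_i|a_i|$ and $v=w_1-w_2$.

Let $\kappa\in(0,1)$ be a small parameter. The constants $c$, and those in $O(\cdot)$, do not depend on $\kappa$ or on the run. Define

$$N^\pm(z)=\max\{0,-\langle b_1^\pm,z\rangle,\dots,-\langle b_m^\pm,z\rangle\},\qquad P_i^\pm(z)=\langle b_i^\pm,z\rangle+\kappa^{-1}N^\pm(z),$$

$$\psi(v,\zeta)=\tfrac12\big[(v-\zeta)_+^2+(-v-\zeta)_+^2+\zeta^2\big].$$

Note that $P_i^\pm\ge0$, and that $\psi$ is convex, $C^1$ and even in $v$. Set

$$\begin{aligned}f_i(x)={}&\bar y_i+\frac\kappa2\big[3(w_1-a_i)^2+(w_2-a_i)^2\big]+\kappa^2\psi(v,\zeta)+\frac12\|z\|^2\\&+\max\big\{P_i^+(z)+\kappa^2\sigma(w),\ P_i^-(z)-\kappa^2\sigma(w)\big\}.\end{aligned}\tag{4.1}$$

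Then $F\in\mathcal Q$.

To define $g_i(x)$, take the active branch of the maximum in (4.1), choosing $+$ in case of a tie. Within that branch use the subgradient $-\nu^\pm(z)$ of $N^\pm$. Here $\nu^\pm(z)=0$ if $N^\pm(z)=0$, and otherwise $\nu^\pm(z)=b_l^\pm$ for the least $l$ attaining $N^\pm(z)$. The $z$-component of $g_i(x)$ is thus

$$z+b_i^\pm-\kappa^{-1}\nu^\pm(z),\qquad\text{where}\quad\langle b_i^\pm-\kappa^{-1}\nu^\pm(z),z\rangle=P_i^\pm(z)\ge0.\tag{4.2}$$

**Step 2: the critical points.** Suppose that (2.1) holds at $x$, and put $\bar a=\langle a,\mu\rangle$. For some $s\in[-1,1]$,

$$3(w_1-\bar a)+\kappa(\psi_v+s)=0,\qquad(w_2-\bar a)-\kappa(\psi_v+2s)=0,\qquad\psi_\zeta=0.$$

The first two equations give $v=-\kappa(4\psi_v+7s)/3$. Since $v\psi_v\ge0$, we get $|v|\le7\kappa/3$. The third equation gives $\zeta=|v|/2$. Hence

$$\zeta<2\kappa\quad\text{at every critical point.}\tag{4.3}$$

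**Step 3: bounds on the run.** Put $\bar t=\kappa^{11}$, $\tau_k=\kappa t_k$ and $\theta_k=\langle a,\lambda^k\rangle\in[-\Theta,\Theta]$. Let

$$B=\{x:\ |w_1|,|w_2|\le\Theta+1,\ \ 0\le\zeta\le2\Theta+2,\ \ \|z\|\le\kappa^4\}.$$

For $x^k\in B$, the iteration reads

$$w^{k+1}=w^k+\tau_k\big(3(\theta_k-w_1^k),\ \theta_k-w_2^k\big)+O(\kappa\tau_k),\tag{4.4}$$

$$\zeta^{k+1}=(1-\kappa\tau_k)\zeta^k+\kappa\tau_k(|v^k|-\zeta^k)_+,\tag{4.5}$$

$$z^{k+1}=(1-t_k)z^k-t_kq^k.\tag{4.6}$$

By (4.2), we have $\langle q^k,z^k\rangle\ge0$ and $\|q^k\|\le c/\kappa$. For small $\kappa$, (4.4) and (4.5) preserve the bounds on $w$ and $\zeta$, while

$$\|z^{k+1}\|^2\le(1-t_k)\kappa^8+t_kc^2\kappa^9\le\kappa^8.$$

Thus a run that starts in $B$ stays in $B$. Along such a run,

$$\|y^k-\bar y\|\le c\kappa,\qquad\|(J_k,y^k)\|\le c/\kappa,\qquad0\le P_i^\pm(z^k)\le c\kappa^3.$$

Consequently, if $\pm\sigma(w^k)>c\kappa$, all objectives use the branch $\pm$. If in addition $N^\pm(z^k)=0$, then

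$$\|(J_k,y^k)-(J^\pm,\bar y)\|\le c\kappa.\tag{4.7}$$

**Step 4: the oscillation persists.** A *block* is a stretch $x^{k_0},\dots,x^{k_1}$ of a run in which $k_1$ is the first index with $\sum_{k_0\le k<k_1}\tau_k\ge1$.

We claim that there are $\delta,\kappa_0\in(0,1)$ with the following property. Let $\kappa<\kappa_0$, and consider any run from $B$ with subgradients and steps as in the statement. Then every block with $W(w^{k_0})\ge1/32$ satisfies

$$W(w^{k_1})\ge\frac1{32}\qquad\text{and}\qquad\sum_{k_0\le k<k_1}\tau_k|v^k|\ge\delta.\tag{4.8}$$

Suppose not. Then there is a sequence of blocks with $W(w^{k_0})\ge1/32$ that violate (4.8) for parameters $\kappa\to0$ and $\delta\to0$. In each block, give step $k$ the duration $\tau_k$, interpolate $w^k$ linearly, and regard $\theta_k$ as a step function. Along a subsequence, the polygons converge uniformly on $[0,1]$ to some $w$, and the step functions converge weak-$*$ to some $\theta$. By (4.4), these limits satisfy (3.1), and $W(w(0))\ge1/32$.

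Let $I\subset[0,1]$ be a compact interval on which $\sigma(w)>0$. Let $S$ be the range of indices whose time intervals meet $I$. Far enough along the subsequence, all objectives use the branch $+$ at every $k\in S$. Put $S'=\{k\in S:N^+(z^k)>0\}$.

Since $J^+\in\mathcal J$, there is a vector $e$ of the $z$-space with $\langle b_i^+,e\rangle\ge1$ for all $i$. The vector $\nu^+(z^k)$ is common to all objectives, and the weights sum to one. So, whatever the weights are, (4.2) gives

$$\langle z^{k+1}-z^k,e\rangle\ge\begin{cases}(\kappa^{-1}-c)\,t_k,&k\in S',\\-c\,t_k,&k\in S\setminus S'.\end{cases}$$

Sum over $S$ and multiply by $\kappa^2$. Using $\|z^k\|\le\kappa^4$ and $\sum_S\tau_k\le2$, we obtain

$$\sum_{k\in S'}\tau_k\le c\kappa.\tag{4.9}$$

Fix $\eta>0$. Take $\mathcal N$ and $p=p(c/\kappa)$ from Definition 4.2(iii) at $(J^+,\bar y)$. Call $k\in S$ *good* if $k-p+1,\dots,k$ all belong to $S\setminus S'$. For small $\kappa$, (4.7) shows that $|\theta_k-1|\le\|a\|\eta$ at every good index.

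Each index of $S'$ spoils at most $p$ indices, none of them earlier than itself. Since the steps are nonincreasing, (4.9) gives

$$\sum_{k\in S\text{ not good}}\tau_k\le p\,\kappa^{12}+p\,c\kappa\longrightarrow0.$$

For a memoryless rule we have $p=1$, and monotonicity of the steps is not needed.

As $\eta$ is arbitrary, $\theta=1$ almost everywhere on $I$. In the same way, $\theta=-1$ almost everywhere on $\{\sigma(w)<0\}$. Proposition 3.1 now yields

$$W(w^{k_1})\to W(w(1))\ge\frac1{16},\qquad\sum_{k_0\le k<k_1}\tau_k|v^k|\to\int_0^1|w_1-w_2|>0.$$

This contradicts the choice of the blocks and proves the claim.

**Step 5: separation from the critical points.** Fix $\kappa<\min\{\kappa_0,\delta/64\}$, small enough for Step 3. Let

$$X_0=\{x\in\operatorname{int}B:\ W(w)>1/32,\ \zeta>\delta/8\},\qquad K=\{x\in B:\ \zeta\ge\delta/16\}.$$

By (4.3), $K$ contains no critical point.

Divide a run from $X_0$ into consecutive blocks, possibly followed by a remainder of total duration less than $1$. By induction, (4.8) holds on every block. From (4.5),

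$$\zeta^{k+1}\ge(1-2\kappa\tau_k)\zeta^k+\kappa\tau_k|v^k|.$$

Over any part of a block or of the remainder, $\prod(1-2\kappa\tau_k)\ge1-4\kappa\ge1/2$. So, if $\zeta^{k_0}\ge\delta/8$, then $\zeta^k\ge\delta/16$ throughout the block or remainder that starts at $k_0$. At the end of a block we have, moreover,

$$\zeta^{k_1}\ge(1-4\kappa)\frac\delta8+\frac{\kappa\delta}2=\frac\delta8.$$

By induction, all iterates lie in $K$. None of them is critical, so the run never stops. □

**Remark 4.5.**

(a) Since $K$ is convex, averaging the iterates does not repair the method.

(b) The selections $g_i$ matter only at points of nondifferentiability, where they return the gradient of an active piece.

(c) The subgradient matrices over $K$ form a compact subset of $\mathcal J$. For a memoryless rule, the conclusion therefore persists, with a smaller $\bar t$, if the direction is multiplied by a positive factor that is bounded on compact subsets of $\mathcal J$.

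(d) If the rule ignores the values $y^k$, then replacing $F$ by $sF(\cdot/s)$ multiplies $\bar t$ by $s$. In this case $\bar t$ can be prescribed in advance.

**Corollary 4.6.** *The conclusion of Theorem 4.4 holds, for arbitrary steps in $(0,\bar t\,]$, for each of the following rules:*

(i) *multiple-gradient descent [11, 13], for $m\ge2$ and $n\ge4$;*

(ii) *the Nash bargaining rule [20], for $m=2$ and $n\ge4$;*

(iii) *conflict-averse descent [19] with parameter $\gamma>0$, for $m=2$ and $n\ge4$;*

(iv) *gradient surgery [24], for $m=2$ and $n\ge5$.*

*Proof.* By Remark 4.5(c), we may normalize the weights. Let $e,e'$ be orthonormal. For (i)–(iii), let $J^+$ have first row $e$ and all other rows $2e$. Let $J^-$ be obtained by exchanging the first two rows.

In (i), the direction is the shortest convex combination of the rows. The weights equal $(1,0,\dots,0)$ near $J^+$.

In (ii), the weights are proportional to $(1/\|g_1\|,1/\|g_2\|)$, hence to $(2,1)$ at $J^+$.

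In (iii), the direction is $g_0+\gamma\|g_0\|g_\mu/\|g_\mu\|$. Here $g_0$ is the mean of the rows, $g_\mu=J^T\mu$, and $\mu\in\Delta$ minimizes $\langle g_\mu,g_0\rangle+\gamma\|g_0\|\|g_\mu\|$. At $J^+$ the unique minimizer is $(1,0)$. So the weights are continuous there and proportional to $(1+3\gamma,1)$.

In these three cases the first two weights are exchanged at $J^-$, and Theorem 4.4 applies.

In (iv), the weights are proportional to $1+(-\langle g_1,g_2\rangle)_+/\|g_i\|^2$, $i=1,2$. The rows $(e,e')$ give $(1,1)$, while the rows $(e,e'-e)$ give $(2,3/2)$. □

In particular, the hypothesis in [3] that some point dominates all the iterates cannot be dropped, even for strongly convex objectives.

**Corollary 4.7.** *Let $n\ge m+4$, and let $\Lambda$ be consistent on $\mathcal Q$.*

(i) *If $\Lambda$ settles at every $(J,y)$ with $\operatorname{rank}J=m$, then the limit does not depend on $J$.*

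(ii) *If $\Lambda$ is memoryless and its direction $A$ is continuous, then $A(J,y)=J^T\lambda(y)$ on $\mathcal J\times\mathbb R^m$ for a continuous map $\lambda:\mathbb R^m\to\Delta$. Moreover, the linearized descent constraint $JA(J,y)\succeq0$ fails for some $(J,y)$.*

*Proof.* (i) Fix $y$. Two matrices that differ in one row have a common kernel of dimension at least $n-m-1\ge3$. If both have rank $m$, their limits must agree. Otherwise Theorem 4.4, with $t_k=\bar t/(k+1)$, would contradict consistency.

Changing one row at a time, we see that the limit is locally constant on the set of matrices of rank $m$. This set is connected because $n>m$.

(ii) At matrices of rank $m$, the map $\Lambda(J,y)=(JJ^T)^{-1}JA(J,y)$ is continuous. By (i), it equals some $\lambda(y)$. The formula for $A$ extends to $\mathcal J$ by density.

Now fix $y$, and number the objectives so that $\lambda_1(y)>0$. With $e,e'$ orthonormal, take $g_1=e$ and $g_i=\varepsilon(e'-e)$ for $i\ge2$. These rows form a matrix in $\mathcal J$, and

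$$\langle g_2,A(J,y)\rangle=-\varepsilon\lambda_1(y)+2\varepsilon^2(1-\lambda_1(y))<0$$

for small $\varepsilon>0$. □

It remains to examine weights that depend on the values alone.

**Proposition 4.8.** *Let $n\ge m+2$, and let a smooth map $\lambda:\mathbb R^m\to\Delta$ satisfy alternative* (b) *of Proposition 3.2. Then there are a polynomial map $F$, a compact set $K$ with nonempty interior and no critical point, and $\bar t>0$ such that*

$$x-tF'(x)^T\lambda(F(x))\in K\qquad\text{for all }x\in K,\ 0<t\le\bar t.$$

*Proof.* Write $x=(u,z)\in\mathbb R^2\times\mathbb R^{n-2}$, and let $\pi z$ consist of the first $m$ coordinates of $z$. Let $d(x)$ be the distance to the circle $\Gamma=\{\|u\|=1,\ z=0\}$. With the curve $y$ from (b), put $Y(u)=y(\arg u)$. On $\{d<1\}$, define

$$E(x)=Y(u)+\pi z-\langle\lambda(Y(u)),\pi z\rangle\mathbf 1,\qquad F=E+Md^2\mathbf 1,$$

where $M>0$ is chosen below. Let $X(x)=F'(x)^T\lambda(F(x))$.

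At a point of $\Gamma$ and for $\mu\in\Delta$, the vector $F'(x)^T\mu$ has radial component $0$, angular component $\langle\mu,y'\rangle$, and $z$-component $(\mu-\lambda(Y(u)),0)$. If the last of these vanishes, the angular component is negative. Hence $\Gamma$ contains no critical point, and $X$ is tangent to $\Gamma$.

Let $d(x)\le\min\{1/2,1/M\}$, and let $\bar x$ be the point of $\Gamma$ nearest to $x$. Since $Md^2\le d$, there is a constant $c$, independent of $M$, such that

$$\|E'(x)^T\lambda(F(x))-X(\bar x)\|\le c\,d(x).$$

The vector $\nabla d^2(x)=2(x-\bar x)$ is orthogonal to $X(\bar x)$. Therefore

$$\langle\nabla d^2(x),X(x)\rangle\ge(4M-2c)\,d(x)^2.$$

Fix $M>c$. Choose $0<r<\min\{1/2,1/M\}$ so that $K=\{d\le r\}$ contains no critical point. Then $\langle\nabla d^2,X\rangle>0$ on the compact shell $\{r/2\le d\le r\}$. Both properties survive a sufficiently close $C^1$ approximation of $F$ on $K$ by a polynomial map.

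For this polynomial map, a small step from the shell decreases $d$, and a small step from $\{d\le r/2\}$ stays in $K$. □

### 4.3. Convergence Analysis

**Theorem 4.9.** *Let $n\ge m+4$. Let $\Lambda$ be a memoryless rule whose direction $A$ is continuous on $\mathcal J\times\mathbb R^m$ and smooth in $y$ for each $J$. The following are equivalent.*

(i) *$\Lambda$ is consistent on $\mathcal Q$ and on the class of polynomial maps.*

(ii) *There is a smooth $U:\mathbb R^m\to\mathbb R$, with $\nabla U\in\mathbb R^m_+\setminus\{0\}$ everywhere, such that*

$$A(J,y)=\frac{J^T\nabla U(y)}{\langle\nabla U(y),\mathbf 1\rangle}\qquad\text{for all }(J,y)\in\mathcal J\times\mathbb R^m.$$

(iii) *For every locally Lipschitz semialgebraic $F$, all cluster points of every bounded infinite run with diminishing steps are Pareto-Clarke critical.*

*Proof.* Clearly (iii) implies (i).

Assume (i). By Corollary 4.7, $A(J,y)=J^T\lambda(y)$. The map $\lambda$ is smooth, since $\lambda(y)=(JJ^T)^{-1}JA(J,y)$ for any fixed $J$ of rank $m$. Proposition 4.8 excludes alternative (b) of Proposition 3.2. Hence alternative (a) holds, which is (ii).

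Assume (ii). Put $\lambda=\nabla U/\langle\nabla U,\mathbf 1\rangle$, and define

$$G(x)=\sum_{i=1}^m\lambda_i(F(x))\,\partial f_i(x),\qquad V=U\circ F.$$

The map $G$ is locally bounded, with closed graph and convex values, and every run satisfies $x^{k+1}\in x^k-t_kG(x^k)$. By Proposition 2.1(ii), along every trajectory,

$$(V\circ x)'=-\langle\nabla U(F(x)),\mathbf 1\rangle\,\|x'\|^2\quad\text{almost everywhere.}$$

So $V$ is nonincreasing. A trajectory with $0\notin G(x(0))$ is nonconstant, and hence $V$ is nonconstant along it.

By Proposition 2.1(i), a zero of $G$ in a stratum $M$ is a critical point of the $C^n$ function $V|_M$. By Sard's theorem, the values of $V$ at the zeros of $G$ form a null set. Proposition 2.2 shows that every cluster point is a zero of $G$, and so it is critical by (2.1). □

**Corollary 4.10.** *Let $n\ge m+4$. A memoryless rule whose direction is a continuous function of $J$ alone is consistent on $\mathcal Q$ if and only if its direction is a weighted sum of the subgradients with constant weights.*

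*Proof.* Necessity is Corollary 4.7(ii). Sufficiency is Theorem 4.9 with $U$ linear. □

### 4.4. Recovering the descent constraint

By Corollary 4.7, for $n\ge m+4$ no consistent memoryless rule with a continuous direction respects the linearization of the constraint in (1.2). The constraint itself can nevertheless be kept approximately. We use a reference point in the sense of Wierzbicki [23], updated from the record values. Given $\varepsilon>0$, put

$$r_i^k=\varepsilon\Big\lceil\varepsilon^{-1}\min_{j\le k}f_i(x^j)\Big\rceil.$$

The *record rule* gives weight one to the first index that maximizes $f_i(x^k)-r_i^k$.

**Theorem 4.11.** *Let $F$ be locally Lipschitz and semialgebraic, and let $K=\{x:F(x)\preceq F(x^0)+2\varepsilon\mathbf 1\}$ be bounded. There is $\bar t>0$ such that every run of the record rule from $x^0$, with diminishing steps in $(0,\bar t\,]$, satisfies*

$$F(x^l)\preceq F(x^k)+2\varepsilon\mathbf 1\qquad\text{for all }k\le l.\tag{4.10}$$

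*Either the run stops at a critical point, or all its cluster points are critical.*

*Proof.* Let $\Phi_r(x)=\max_i(f_i(x)-r_i)$. Let $G_r(x)$ be the convex hull of the sets $\partial f_i(x)$ over the maximizing indices.

Along an absolutely continuous curve, at almost every time, the derivative of $\Phi_r$ equals that of every maximizing $f_i$. Proposition 2.1(ii) therefore gives $(\Phi_r\circ x)'=-\|x'\|^2$ along the trajectories associated with $G_r$. Apply Proposition 2.1(i) with strata on which the set of maximizing indices is constant. By Sard's theorem, the values of $\Phi_r$ at the zeros of $G_r$ form a null set.

Let $\mathcal R$ be the finite set of $r\in\varepsilon\mathbb Z^m$ with $\min_Kf_i\le r_i\le r_i^0$ for all $i$. The set

$$\bigcup_{r\in\mathcal R}\Phi_r\big(\{x\in K:0\in G_r(x)\}\big)$$

is compact and null. Choose an interval $[a,b]\subset(0,\varepsilon)$, with $a<b$, that misses it. Choose $L$ such that a step of size $t\le1$ from $K$ changes each $f_i$ by at most $Lt$.

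Put $\eta=(b-a)/(2|\mathcal R|)$. Take $\bar t\le1$ so small that $(|\mathcal R|+1)L\bar t<(b-a)/2$, and that Lemma 2.3 applies with this $\eta$ to each set $\{x\in K:a\le\Phi_r(x)\le b\}$, $r\in\mathcal R$.

Let $V_k=\Phi_{r^k}(x^k)$, so that $V_0\le0$. If $V_l\le b$, then

$$f_i(x^l)<r_i^l+\varepsilon<f_i(x^k)+2\varepsilon\qquad\text{for all }k\le l\text{ and all }i.$$

Thus, as long as $V_l\le b$, we have (4.10), $x^l\in K$ and $r^l\in\mathcal R$. A coordinate of $r^k$ that is lowered at the next step satisfies $f_i(x^{k+1})\le r_i^{k+1}$. Hence

$$V_{k+1}\le\max\{0,V_k+L\bar t\,\}\qquad\text{whenever }x^k\in K.\tag{4.11}$$

Suppose that $l$ is the first index with $V_l>b$, and let $k<l$ be the last earlier index with $V_k<a$. Since $r^j$ is nonincreasing, the indices strictly between $k$ and $l$ split into at most $|\mathcal R|$ stretches on which $r^j$ is constant. By Lemma 2.3, $V_j$ rises by at most $\eta$ over each stretch. By (4.11), it rises by at most $L\bar t$ at each transition, and $V_{k+1}\le a+L\bar t$. Consequently,

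$$V_l\le a+|\mathcal R|\eta+(|\mathcal R|+1)L\bar t<b,$$

a contradiction. This proves (4.10) and the boundedness of the run.

If the run is infinite, $r^k$ eventually equals some fixed $r\in\mathcal R$. Proposition 2.2, applied to $G_r$ and $\Phi_r$, shows that every cluster point satisfies (2.1). □

## 5. Conclusion

Bento et al. [5] and Amir and Petrot [1] showed that exact and inexact proximal steps reach Pareto-Clarke critical points without scalarization. We have shown that this freedom is lost when the subproblem is linearized with one subgradient per objective. For $n\ge m+4$, among memoryless rules whose directions are continuous, and smooth in the values, only fixed scalarizations converge on all locally Lipschitz semialgebraic problems. Weights that react to the subgradients already fail on strongly convex problems, whereas the record rule retains both criticality and approximate descent.

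The negative results concern deterministic rules with nonnegative weights whose step combines the current subgradients. They do not cover bundle methods, gradient sampling, or momentum in the step itself. It also remains open which value-dependent weights $\lambda(y)$ are consistent when only convex problems are allowed.

## References

1. Amir, F., Petrot, N.: Inexact proximal point algorithm for multiobjective optimization. J. Nonlinear Anal. Optim. 11(1), 59–71 (2020)
2. Attouch, H., Garrigos, G., Goudou, X.: A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. J. Math. Anal. Appl. 422, 741–771 (2015)
3. Bello Cruz, J.Y.: A subgradient method for vector optimization problems. SIAM J. Optim. 23, 2169–2182 (2013)
4. Benaïm, M., Hofbauer, J., Sorin, S.: Stochastic approximations and differential inclusions. SIAM J. Control Optim. 44, 328–348 (2005)
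5. Bento, G.C., Cruz Neto, J.X., López, G., Soubeyran, A., Souza, J.C.O.: The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem. SIAM J. Optim. 28, 1104–1120 (2018)
6. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. 18, 556–572 (2007)
7. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. 188, 19–51 (2021)
8. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. 15, 953–970 (2005)
9. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
10. Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. 20, 119–154 (2020)
11. Désidéri, J.-A.: Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. C. R. Math. 350, 313–318 (2012)
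12. Filippov, A.F.: Differential Equations with Discontinuous Righthand Sides. Kluwer, Dordrecht (1988)
13. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479–494 (2000)
14. Gebken, B., Peitz, S.: An efficient descent method for locally Lipschitz multiobjective optimization problems. J. Optim. Theory Appl. 188, 696–723 (2021)
15. Hu, Z., Ho, K., Yu, Y.: A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452 (2026)
16. Hurwicz, L., Richter, M.K.: Ville axioms and consumer theory. Econometrica 47, 603–619 (1979)
17. Josz, C., Lai, L.: Global stability of first-order methods for coercive tame functions. Math. Program. 207, 551–576 (2024)
18. Karimireddy, S.P., Rebjock, Q., Stich, S.U., Jaggi, M.: Error feedback fixes SignSGD and other gradient compression schemes. ICML (2019)
19. Liu, B., Liu, X., Jin, X., Stone, P., Liu, Q.: Conflict-averse gradient descent for multi-task learning. NeurIPS (2021)
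20. Navon, A., Shamsian, A., Achituve, I., Maron, H., Kawaguchi, K., Chechik, G., Fetaya, E.: Multi-task learning as a bargaining game. ICML (2022)
21. Sener, O., Koltun, V.: Multi-task learning as multi-objective optimization. NeurIPS (2018)
22. Tsypkin, Ya.Z.: Relay Control Systems. Cambridge University Press, Cambridge (1984)
23. Wierzbicki, A.P.: The use of reference objectives in multiobjective optimization. In: Multiple Criteria Decision Making Theory and Application, 468–486. Springer, Berlin (1980)
24. Yu, T., Kumar, S., Gupta, A., Levine, S., Hausman, K., Finn, C.: Gradient surgery for multi-task learning. NeurIPS (2020)
25. Zhou, S., Zhang, W., Jiang, J., Zhong, W., Gu, J., Zhu, W.: On the convergence of stochastic multi-objective gradient manipulation and beyond. NeurIPS (2022)
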